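\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
{\bf On Row Sufficiency and the Handicap of the Extended Horizontal Linear Complementarity Problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The column sufficient-$W$ property of Yadav and Palpandi makes the solution set of the extended horizontal linear complementarity problem convex. In this article, we find its row counterpart, under which every feasible problem is solvable. We prove that a tuple of matrices has both properties if and only if it satisfies an inequality of $P_*(\kappa)$ type. This extends V\"aliaho's theorem to any number of matrices, with a bound on the handicap that has the optimal order and does not depend on that number. The inequality yields a linearly convergent interior-point method for the whole class.
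\end{abstract}

{\it MSC codes:} 15B99, 90C33, 90C51.

\section{Introduction}
A real square matrix $M$ is \emph{sufficient} if both $M$ and $M^T$ are column sufficient, where column sufficiency of $M$ means
$$x*Mx\le 0\implies x*Mx=0$$
and $*$ is the entrywise product. Cottle, Pang and Venkateswaran \cite{CPV} showed that the two halves of this definition play different roles in the linear complementarity problem (LCP). Column sufficiency gives convex solution sets. Row sufficiency makes every Karush--Kuhn--Tucker (KKT) point of the associated quadratic program a solution. Both notions were extended to pairs of matrices in \cite{MP,G}.

Together the two halves give a quantitative property. Kojima et al.\ \cite{KMNY} called $M$ a $P_*(\kappa)$-matrix if
$$\sum_r\big(x_r(Mx)_r\big)^-\le(1+4\kappa)\sum_r\big(x_r(Mx)_r\big)^+\quad\forall x,$$
and solved such LCPs by interior-point methods. The least $\kappa\ge0$ is the \emph{handicap} of $M$. By results of Guu and Cottle \cite{GC} and V\"aliaho \cite{V}, it is finite exactly when $M$ is sufficient. Recently, E.-Nagy and V\'egh \cite{EV} gave a new proof and bounded the handicap by $2^{O(L)}$ for rational matrices of encoding length $L$. Ma, V\'egh and Vladu \cite{MVV} then improved the dependence of the iteration count on $\kappa$.

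The data of the extended horizontal LCP, written EHLCP$(\C,\dd,q)$, are a tuple $\C=(C_0,\dots,C_k)$ of real $n\times n$ matrices, positive vectors $\dd=(d_1,\dots,d_{k-1})$ and $q\in\R^n$. One seeks $x_0,\dots,x_k\in\R^n$ with
\begin{equation}\label{ehlcp}
C_0x_0=q+\sum_{i=1}^kC_ix_i,\quad x_0\wedge x_1=0,\quad (d_j-x_j)\wedge x_{j+1}=0\ \ (0<j<k),
\end{equation}
where $\wedge$ is the entrywise minimum. Sznajder and Gowda \cite{SG} characterized unique solvability by the column $W$-property. Existence results under generalized $R_0$ and strict semimonotonicity assumptions appear in \cite{YP0}. For the general problem, Li and Wu \cite{LW} gave an iteration that converges under the column $W$-property and a contraction condition such as $\sum_{i\ge1}\|I-C_0^{-1}C_i\|<1$.

Yadav and Palpandi \cite{YP} introduced the column sufficient-$W$ (cS-$W$) property and proved that it gives convex solution sets. Their definition has a feature that cannot be seen when $k=1$. Its hypothesis concerns all pairs of indices, while its conclusion concerns only adjacent ones. This leads to our question: when does this implication come from an inequality, in which the adjacent products of one sign are bounded by all the products of the other sign? And is such an inequality enough to solve the problem?

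The answers do not follow by applying the known theory to the pairs $(C_i,C_j)$, or to the usual horizontal reformulation of (\ref{ehlcp}); see Example \ref{pairs} and Remark \ref{stack}. We prove the following.
\begin{itemize}
\item[(i)] There is a row sufficient-$W$ (rS-$W$) property that holds exactly when all KKT points of a natural gap function are solutions. Under it, feasibility implies solvability.
\item[(ii)] The inequality holds if and only if $\C$ has both the cS-$W$ and the rS-$W$ property. Its constant is then at most $(n+1)(n+2)\chi^2$, where $\chi$ is the circuit imbalance of $[C_0\ \cdots\ C_k]$. For every $k$, this is optimal up to an absolute factor.
\item[(iii)] For all such tuples, a path-following method converges linearly. From a strictly feasible start, after an initial phase, its rate is independent of $q$ and $\dd$.
\end{itemize}
Section 2 fixes the notation. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively.

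\section{Notation and Preliminaries}
\subsection{Notation}
\begin{itemize}
\item[(i)] We put $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$ and $[n]=\{1,\dots,n\}$.
\item[(ii)] For $\z=(z_0,\dots,z_k)\in(\R^n)^{k+1}$, $z_{ir}$ is the $r$th entry of $z_i$. The $r$th \emph{block} of $\z$ is $(z_{0r},\dots,z_{kr})$. We drop $r$ when working in one block.
\item[(iii)] A block is \emph{mixed} if it has a positive and a negative entry. It is \emph{definite} if its entries are all positive or all negative.
\item[(iv)] We write $\C\z=\sum_iC_iz_i$, $\ker\C=\{\z:\C\z=0\}$ and $\C^Ty=(C_0^Ty,\dots,C_k^Ty)$. The tuple with all entries $1$ is $\one$.
\item[(v)] For $\tau\in\R^n$, $\tau*\p=(\tau*p_0,\dots,\tau*p_k)$. The $n\times n$ matrix $\C[\p]=\sum_iC_i\,\mathrm{Diag}(p_i)$ satisfies $\C[\p]\tau=\C(\tau*\p)$.
\item[(vi)] A \emph{weight} is a tuple $\p\ge0$ with no zero block. Thus $\C^Ty$ has no definite block if and only if $y^T\C[\p]=0$ for some weight $\p$.
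\end{itemize}

\subsection{Preliminaries}
We use the variables $z_0=-x_0$ and $z_j=x_j$ for $j\ge1$, with slacks $w_0=-z_0$ and $w_j=d_j-z_j$ for $0<j<k$. Let
$$\Omega=\{\z:\ w_0,\dots,w_{k-1}\ge0,\ z_1,\dots,z_k\ge0\}.$$
A point $\z\in\Omega$ is \emph{feasible} if $q+\C\z=0$, and \emph{strictly feasible} if it also lies in the interior of $\Omega$. It solves (\ref{ehlcp}) if and only if it is feasible and
\begin{equation}\label{comp}
w_i*z_j=0\quad\forall\, 0\le i<j\le k.
\end{equation}
Indeed, in a block of a solution, $w_i>0$ forces $z_{i+1}=0$, hence $w_{i+1}>0$ if $i+1<k$, and so on.

\begin{definition}[\cite{SG,YP}]
The tuple $\C$ has the \emph{column $W$-property} if $\C[\p]$ is nonsingular for every weight $\p$. It has the \emph{cS-$W$ property} if every $\z\in\ker\C$ with no mixed block satisfies $z_i*z_{i+1}=0$ for $0\le i<k$.
\end{definition}

The first property implies the second \cite{YP}. The next observation also occurs there.

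\begin{lemma}\label{nons}
If $\C$ has the cS-$W$ property and $\p>0$, then $\C[\p]$ is nonsingular.
\end{lemma}
\begin{proof}
If $\C[\p]\tau=0$, then $\tau*\p\in\ker\C$ has no mixed block. Hence $\tau*\tau*p_0*p_1=0$, and $\tau=0$.
\end{proof}

A nonzero vector of $\ker\C$ is \emph{elementary} if its support is minimal under inclusion. It has at most $n+1$ nonzero entries. The \emph{circuit imbalance} $\chi$ is the largest ratio of the moduli of two nonzero entries of an elementary vector; see \cite{ENV}.

\begin{theorem}[\cite{R}]\label{conf}
Every nonzero $\z\in\ker\C$ is a finite sum of elementary vectors, each of whose nonzero entries has the sign of the corresponding entry of $\z$.
\end{theorem}

\begin{theorem}[\cite{FW}]\label{fw}
A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there.
\end{theorem}

\section{Row Sufficient-$W$ Property}
We first define the counterpart of the cS-$W$ property and determine what it means for the EHLCP.

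\begin{definition}
The tuple $\C$ has the \emph{row sufficient-$W$ (rS-$W$) property} if, for all $y\in\R^n$,
$$\C^Ty\text{ has no definite block}\implies\C^Ty\text{ has no mixed block}.$$
It is \emph{sufficient-$W$} if it has both the cS-$W$ and the rS-$W$ property.
\end{definition}

For $\C=(I,M)$, these are row sufficiency and sufficiency of $M$. Under the column $W$-property the hypothesis forces $y=0$, so such tuples are sufficient-$W$.

In LCP theory, row sufficiency is characterized through KKT points \cite{CPV}. For the EHLCP, the appropriate program includes all the products in (\ref{comp}):
\begin{equation}\label{qp}
\text{minimize}\quad G(\z)=\sum_{0\le i<j\le k}\langle w_i,z_j\rangle\quad\text{over the feasible points }\z.
\end{equation}

\begin{theorem}\label{kkt}
The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\C$ has the rS-$W$ property.
\item[\rm(ii)] For all $\dd$ and $q$, every KKT point of (\ref{qp}) solves {\rm EHLCP}$(\C,\dd,q)$.
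\end{itemize}
\end{theorem}
\begin{proof}
In one block, the partial derivatives of $G$ are $G_l=\sum_{i<l}w_i-\sum_{j>l}z_j$. A feasible point is a KKT point exactly when there is a $y$ such that every block $(\lambda_0,\dots,\lambda_k)$ of $\C^Ty$ satisfies
\begin{equation}\label{kk}
\lambda_l\le G_l\ \text{ if }l=k\text{ or }w_l>0,\qquad
\lambda_l\ge G_l\ \text{ if }l=0\text{ or }z_l>0.
\end{equation}

(i)$\implies$(ii): In a given block, let $a$ be the least index to which the first condition applies, and $b$ the greatest to which the second applies. Then
$$\lambda_a\le-\sum_{j>a}z_j\le0,\qquad\lambda_b\ge\sum_{i<b}w_i\ge0.$$
So no block of $\C^Ty$ is definite, and therefore none is mixed. If $w_iz_j>0$ for some $i<j$, then $a\le i<j\le b$, which gives $\lambda_a<0<\lambda_b$. This is impossible, so (\ref{comp}) holds.

(ii)$\implies$(i): Suppose that $\C^Ty$ has a mixed block and no definite block. Replacing $y$ by $-y$ if needed, we may assume that a negative entry precedes a positive one in some block. In each block, choose $i\le j$ by the first of these rules that applies:
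\begin{itemize}
\item[(a)] $\lambda_i<0<\lambda_j$ with $j-i>0$ minimal, so that $\lambda_l=0$ for $i<l<j$;
\item[(b)] $i=j$ and $\lambda_i=0$;
\item[(c)] $j=i+1$ and $\lambda_i>0>\lambda_j$.
\end{itemize}
One of them applies because the block is not definite. Take $H>\max_l|\lambda_l|$ and set
$$w_l=0\ \ (l<i),\quad z_l=H\ \ (1\le l\le i),\quad w_l=H\ \ (j\le l<k),\quad z_l=0\ \ (l>j).$$
For any nonnegative values of the remaining variables $w_i,\dots,w_{j-1}$ and $z_{i+1},\dots,z_j$, we have $G_l\le-H$ for $l<i$ and $G_l\ge H$ for $l>j$. Thus (\ref{kk}) holds at these indices.

In case (b), $G_i=0=\lambda_i$. In case (c), put $w_i=z_j=0$. Then $G_i=G_j=0$, and (\ref{kk}) asks only for $\lambda_i\ge0\ge\lambda_j$. In case (a) with $j=i+1$, put $w_i=\lambda_j$ and $z_j=-\lambda_i$, so that $G_i=\lambda_i$ and $G_j=\lambda_j$. In case (a) with $j>i+1$, let $\alpha=\frac12\min\{-\lambda_i,\lambda_j\}$ and put
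$$w_i=z_j=\alpha,\qquad z_{i+1}=-\lambda_i-\alpha,\qquad w_l=\frac{\lambda_j-\alpha}{j-i-1}\ \ (i<l<j),$$
with $z_l=0$ for $i+1<l<j$. Then $G_l=\lambda_l$ for $l\in\{i,i+1,j\}$, and $G_l>0=\lambda_l$ for $i+1<l<j$. So (\ref{kk}) holds in every case.

Finally, set $z_0=-w_0$, $d_l=w_l+z_l>0$ for $0<l<k$, and $q=-\C\z$. Then $\z$ is a KKT point. It is not a solution, since $w_iz_j>0$ in a block of type (a).
\end{proof}

\begin{corollary}\label{exist}
If $\C$ has the rS-$W$ property, then every feasible {\rm EHLCP}$(\C,\dd,q)$ has a solution. In particular, for each $\dd$, the vectors $q$ admitting a solution form a convex polyhedron.
\end{corollary}
\begin{proof}
Since $G\ge0$ on $\Omega$, Theorem \ref{fw} gives a minimizer of (\ref{qp}). It is a KKT point because the constraints are linear. The polyhedron in question is $-\C\Omega$.
\end{proof}

The cS-$W$ property does not give this conclusion, even if every pair $(C_i,C_j)$ is sufficient.

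\begin{example}\label{pairs}
Let $\C=(0,I,M)$ with $M=\begin{bmatrix}1&-1\\0&1\end{bmatrix}$. As $M$ is positive definite, all three pairs are monotone, hence sufficient. If $z_1+Mz_2=0$ and $z_1*z_2\ge0$, then $z_1=z_2=0$. So $\C$ has the cS-$W$ property.

For $d_1=(4,4)$ and $q=(1,-4)$, the point $z_0=(-1,-1)$, $z_1=(1,1)$, $z_2=(1,3)$ is strictly feasible. In a solution, the equation $z_{1,2}+z_{2,2}=4$ and complementarity force $z_{2,2}=0$. The other equation becomes $z_{1,1}+z_{2,1}=-1$. Hence there is no solution.
\end{example}

\begin{rem}\label{stack}
One can regard (\ref{ehlcp}) as a horizontal LCP of order $nk$ with complementary pairs $(w_i,z_{i+1})$. That problem need not be column or row sufficient, even for $n=1$ and $\C=(1,1,1,1)$. The kernel vector $(1,1,0,-2)$ violates its column sufficiency. For $\dd=(1,1)$ and $q=-1$, the point $\z=(-2,0,1,2)$ is a KKT point of its gap $\sum_iw_iz_{i+1}$, with $y=0$, and is not a solution.
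\end{rem}

\section{Relation between the Sufficient-$W$ Property and the Handicap}
For $\z\in(\R^n)^{k+1}$, put
$$P(\z)=\sum_{r=1}^n\sum_{i=0}^{k-1}(z_{ir}z_{i+1,r})^+,\qquad N(\z)=\sum_{r=1}^n\sum_{i<j}(z_{ir}z_{jr})^-.$$
The cS-$W$ property says that $N(\z)=0$ implies $P(\z)=0$ on $\ker\C$.

\begin{definition}
The \emph{handicap} $K=K(\C)$ is the least number $K\ge1$ such that $P(\z)\le K\,N(\z)$ for all $\z\in\ker\C$. If there is none, $K=\infty$.
\end{definition}

For $\C=(I,M)$, we have $K=1+4\kappa$, where $\kappa$ is the usual handicap of $M$. As in the proof of V\"aliaho's theorem by E.-Nagy and V\'egh \cite{EV}, we shall decompose a vector into extreme ones and examine these two at a time. For this, define the symmetric expressions
$$P(\g,\h)=\sum_r\sum_{|i-j|=1}(g_{ir}h_{jr})^+,\qquad N(\g,\h)=\sum_r\sum_{i\ne j}(g_{ir}h_{jr})^-.$$
The next lemma plays the role of condition (C) in \cite[Theorem 1.4]{EV}.

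\begin{lemma}\label{key}
Let $\C$ be sufficient-$W$ and $\g,\h\in\ker\C$. If $N(\g)=0$ and $N(\g,\h)=0$, then $P(\g,\h)=0$.
\end{lemma}
\begin{proof}
Let $R\subseteq[n]$ index the nonzero blocks of $\g$. For $r\in R$, let $\sigma_r$ be the common sign of the nonzero entries of that block. Define a weight by $p_{ir}=|g_{ir}|$ for $r\in R$ and $p_{ir}=1$ for $r\notin R$. Write $\h=\h'+\h''$, where $\h'$ retains the blocks in $R$ and $\h''$ the others.

Suppose $y^T\C[\p]=0$. Then $\C^Ty$ has no definite block, so it has no mixed block. Its blocks outside $R$ have sum zero, and therefore vanish. Hence $y^T\C\h''=0$. As this holds for all such $y$, there is a $\tau$ with $\C\h''=\C[\p]\tau$. Consequently
$$\z=\h'+\tau*\p+H\g\in\ker\C\quad\forall H\in\R.$$

Take $H$ large. The blocks of $\z$ outside $R$ are constant. Let $r\in R$. If $g_{jr}\ne0$, then $\sigma_rz_{jr}>0$. If $g_{jr}=0$, then $\sigma_rz_{jr}=\sigma_rh_{jr}\ge0$, because $N(\g,\h)=0$. So $\z$ has no mixed block. If $g_{ir}h_{jr}>0$ with $|i-j|=1$, the same two cases give $z_{ir}z_{jr}>0$. This contradicts the cS-$W$ property.
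\end{proof}

We can now answer the first part of our question.

\begin{theorem}\label{main}
For $\C=(C_0,\dots,C_k)$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\C$ is sufficient-$W$.
\item[\rm(ii)] $K(\C)\le(n+1)(n+2)\chi^2$.
\item[\rm(iii)] $K(\C)<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\implies$(ii): Write a nonzero $\z\in\ker\C$ as $\sum_\alpha\g^\alpha$ by Theorem \ref{conf}. There is no cancellation in this sum, so
$$2P(\z)=\sum_{\alpha,\beta}P(\g^\alpha,\g^\beta),\qquad2N(\z)=\sum_{\alpha,\beta}N(\g^\alpha,\g^\beta).$$
Let $m_\alpha$ be the least modulus of a nonzero entry of $\g^\alpha$. There are at most $n+1$ nonzero entries, and each has at most two neighbours in its block. Thus
$$P(\g^\alpha,\g^\beta)\le2(n+1)\chi^2m_\alpha m_\beta.$$

Let $S=\{\alpha:N(\g^\alpha)>0\}$. By Lemma \ref{key}, if $P(\g^\alpha,\g^\beta)>0$, then either $\alpha,\beta\in S$ or $N(\g^\alpha,\g^\beta)>0$. In the latter case, $N(\g^\alpha,\g^\beta)\ge m_\alpha m_\beta$. Therefore
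\begin{equation}\label{sum}
P(\z)\le(n+1)\chi^2\Big(2N(\z)+\Big(\sum_{\alpha\in S}m_\alpha\Big)^2\Big).
\end{equation}
Assign each $\alpha\in S$ to one mixed block of $\g^\alpha$, and let $\nu_r$ be the sum of the $m_\alpha$ assigned to block $r$. Both $\sum_iz_{ir}^+$ and $\sum_iz_{ir}^-$ are at least $\nu_r$. Hence
$$N(\z)=\sum_r\Big(\sum_iz_{ir}^+\Big)\Big(\sum_iz_{ir}^-\Big)\ge\sum_r\nu_r^2\ge\frac1n\Big(\sum_{\alpha\in S}m_\alpha\Big)^2.$$
Substituting this in (\ref{sum}) gives (ii).

(ii)$\implies$(iii) is clear.

(iii)$\implies$(i): The cS-$W$ property is immediate. Suppose that $\C^Ty$ has no definite block and that its block $r_0$ is mixed. Then there is a weight $\p$ with $y^T\C[\p]=0$ whose block $r_0$ is strictly positive. Scale $\p$ so that its nonzero entries are at least $1$. Choose a coordinate vector $\mathbf u$ in block $r_0$ with $y^T\C\mathbf u\ne0$. For $0<\varepsilon\le1$, Lemma \ref{nons} gives $\tau=\tau(\varepsilon)$ such that
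$$\z=\tau*(\p+\varepsilon\one)+\mathbf u\in\ker\C.$$
Then $\varepsilon\,y^T\C[\one]\tau=-y^T\C\mathbf u$. So $\|\tau\|_\infty\ge c/\varepsilon$ for some $c>0$ independent of $\varepsilon$.

Only block $r_0$ of $\z$ can be mixed, and only when $|\tau_{r_0}|<1$. Thus $N(\z)$ stays bounded as $\varepsilon\to0$. For small $\varepsilon$, take $r$ with $|\tau_r|=\|\tau\|_\infty\ge2$. Each $z_{ir}$ has the sign of $\tau_r$ and modulus at least $|\tau_r|(p_{ir}+\varepsilon)/2$. An entry with $p_{ir}\ge1$ and one of its neighbours give
$$P(\z)\ge\varepsilon\tau_r^2/4\ge c^2/(4\varepsilon).$$
This contradicts (iii).
\end{proof}

For rational data of encoding length $L$, Cramer's rule gives $\chi\le2^{O(L)}$. So the bound $K\le2^{O(L)}$, known for $k=1$ from \cite{EV}, holds for all $k$. The next example shows that the order $n^2\chi^2$ cannot be lowered for any $k$.

\begin{example}
Let $n=2m$ and $t\ge1$, and let $J$ be the $m\times m$ matrix of ones. Put
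$$M_t=\begin{bmatrix}I&0\\tJ&I\end{bmatrix},\qquad\C=(I,M_t,\dots,M_t).$$
For each weight, $\C[\p]$ is triangular with positive diagonal, so $\C$ has the column $W$-property. For $t=1$, the matrix $[C_0\ \cdots\ C_k]$ is totally unimodular. The general case arises from it by scaling rows and multiplying some columns by $t$, so $\chi\le t$. Let $x$ have its first $m$ entries equal to $1$ and the others equal to $-mt/2$. For $\z=(-M_tx,x,0,\dots,0)$, we get $N(\z)=m$ and $P(\z)=m^3t^2/4$. Hence $K\ge n^2\chi^2/16$.
\end{example}

The class goes beyond the column $W$-property, as the following family of $Z$-matrices shows.

\begin{example}
Let each $C_i$ have negative off-diagonal entries and nonnegative column sums, and let each $C_i+C_{i+1}$ have positive column sums. Suppose that $V=\C[\p]$ for a weight $\p$ and that $y^TV=0$ with $y\ne0$. We may assume $y_r=\|y\|_\infty$ for some $r$. All terms in
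$$0=y_r\sum_lV_{lr}+\sum_{l\ne r}(y_l-y_r)V_{lr}$$
are nonnegative. So $y$ is constant, and then every column sum of $V$ is zero. For constant $y$, $\C^Ty$ has no mixed block, which proves the rS-$W$ property.

A kernel vector with no mixed block has the form $\tau*\p$ for a weight $\p$. Two adjacent nonzero entries would give $\C[\p]$ a positive column sum, forcing $\tau=0$. Hence $\C$ is sufficient-$W$. It fails the column $W$-property whenever some $C_i$ has all column sums zero.
\end{example}

\section{A Path-Following Method}
For the LCP, a finite handicap controls Newton's method along the central path \cite{KMNY}. Our inequality controls only adjacent products. We therefore construct a path whose tangent, in each block, has an adjacent product comparable to the largest of all its products, once the path parameter is small.

In this section $\C$ is sufficient-$W$, $k\ge2$, and $d_*$ is the least entry of $\dd$. Let $\bar K$ be defined like $K$, but with all pairs $i<j$ included in $P$. By Theorem \ref{main}, $\bar K$ is finite exactly when every reordering of $\C$ is sufficient-$W$. This holds under the column $W$-property, but not for $\C=(0,1,0)$. We count steps in real arithmetic, and any upper bounds may be used in place of $K$ and $\bar K$.

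For $\z$ in the interior of $\Omega$, define in each block, for $0<j<k$,
\begin{align*}
\xi_0&=-\log w_0,&\xi_j&=\log(z_j/w_j),&\xi_k&=\log z_k,\\
p_0&=w_0,&p_j&=z_jw_j/d_j,&p_k&=z_k.
\end{align*}
For every $j$, $p_j$ is the derivative of $z_j$ with respect to $\xi_j$. The logarithms of $p_j$, of $w_j$ $(j<k)$ and of $z_j$ $(j>0)$ are $1$-Lipschitz in $\xi_j$. Logarithmic coordinates for ordinary complementary pairs were used by Permenter \cite{P}.

The distance from $\z$ to a \emph{target} $\bb\in(\R^n)^{k+1}$ is
$$\delta(\z,\bb)=\min_{t\in\R^n}\|\boldsymbol\xi(\z)-\bb-t*\one\|,\quad\text{where }\|\vv\|^2=\sum_r\max_jv_{jr}^2.$$
For $s>0$, put in each block $\ell_j=(\log(d_j/s))^+$ for $0<j<k$, and $a_j=2\sum_{0<l<j}\ell_l$ for $1\le j\le k$. The target $\bb(s)$ is given by
$$b_0=-\log s,\qquad b_j=-a_j-\ell_j\ \ (0<j<k),\qquad b_k=\log s-a_k.$$
Since each $\ell_j$ is $1$-Lipschitz in $\log s$,
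\begin{equation}\label{lip}
\|\bb(s)-\bb(s')\|\le2k\sqrt n\,|\log(s/s')|.
\end{equation}

\begin{lemma}\label{path}
Suppose that a block satisfies $|\xi_j-b_j(s)-t|\le B$ for some $t\in\R$ and all $j$. Then
\begin{itemize}
\item[\rm(i)] $p_ip_j\le w_iz_j\le e^{2B}s^2$ for all $i<j$;
\item[\rm(ii)] $p_ip_{i+1}\ge e^{-2B}\min\{s,d_*\}^2/16$ for some $i$;
\item[\rm(iii)] $p_ip_j\ge e^{-2B}s^2/16$ for some $i<j$.
\end{itemize}
\end{lemma}
\begin{proof}
By the Lipschitz property, we may assume $B=0$. Put $s_0=s_k=s$ and $s_j=d_je^{-\ell_j}=\min\{s,d_j\}$ for $0<j<k$. For these $j$, we have
$$z_j\le d_je^{\xi_j},\qquad w_j\le d_je^{-\xi_j},\qquad p_j\ge\tfrac14d_je^{-|\xi_j|}.$$
Together with $w_0=se^{-t}$ and $z_k=se^{t-a_k}$, this gives
$$p_i\le w_i\le s_ie^{a_{i+1}-t}\ \ (i<k),\qquad p_j\le z_j\le s_je^{t-a_j}\ \ (j>0).$$
As $a_{i+1}\le a_j$ for $i<j$, (i) follows.

Call $0$ a left index and $k$ a right index. Call any other $j$ left if $\xi_j\ge0$, and right otherwise. Then $p_i\ge\frac14s_ie^{a_{i+1}-t}$ for left indices, and $p_j\ge\frac14s_je^{t-a_j}$ for right indices. Any set of indices containing $0$ and $k$ has successive members $i<j$ with $i$ left and $j$ right. For these,
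$$p_ip_j\ge s_is_je^{a_{i+1}-a_j}/16.$$
The set of all indices gives (ii). The set $\{j:s_j=s\}$ gives (iii), because every omitted index $l$ has $\ell_l=0$, so that $a_{i+1}=a_j$.
\end{proof}

The \emph{Newton step} from $\z$ towards $\bb$, with right-hand side $f\in\R^n$, is
$$\z^{\rm new}=\z+\p*\vv,\qquad\vv=\tau*\one+\bb-\boldsymbol\xi(\z),$$
where $\tau\in\R^n$ is determined by $\C(\p*\vv)=f$. This is one $n\times n$ system with matrix $\C[\p]$, which is nonsingular by Lemma \ref{nons}. The next lemma bounds the step. For $k=1$ and $f=0$, a sharp bound of this kind is \cite[Theorem 1.1]{MVV}.

\begin{lemma}\label{newton}
Let $E$ be the set of adjacent pairs and $K_E=K$, or the set of all pairs and $K_E=\bar K<\infty$. Suppose that every block has $p_ip_j\le\mu_+$ for all $i<j$, and $p_ip_j\ge\mu_->0$ for some pair in $E$. Let $f=\C\g$, and let $\zeta\in\R^n_+$ satisfy
$$p_{ir}|g_{jr}|\le\mu_+\zeta_r,\qquad|g_{ir}g_{jr}|\le\mu_+\zeta_r^2\quad\forall i,j,r.$$
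Let $Q\ge k^2K_E\mu_+/\mu_-$ and $\rho=1/(128Q)$. If $\delta(\z,\bb)\le\rho$ and $\|\zeta\|_2\le1/(320Q^{3/2})$, then $\z^{\rm new}$ is in the interior of $\Omega$ and $\delta(\z^{\rm new},\bb)\le\rho/2$.
\end{lemma}
\begin{proof}
Write $\vv=t*\one-\boldsymbol\eta$ with $\|\boldsymbol\eta\|\le\rho$. Put
$$\epsilon_r=\max_j|\eta_{jr}|,\qquad u_r=\max_j|v_{jr}|,\qquad\omega_r=(|t_r|-\epsilon_r)^+.$$
Then $u_r\le\omega_r+2\epsilon_r$, $(v_{ir}v_{jr})^+\ge\omega_r^2$ and $(v_{ir}v_{jr})^-\le\epsilon_r^2$. The vector $\h=\p*\vv-\g$ lies in $\ker\C$, and
$$|h_{ir}h_{jr}-p_{ir}p_{jr}v_{ir}v_{jr}|\le\mu_+(2\zeta_ru_r+\zeta_r^2).$$
Let $Z=2\|\zeta\|_2\|u\|_2+\|\zeta\|_2^2$. The inequality defining $K_E$, applied to $\h$, gives
$$\mu_-\|\omega\|_2^2-\mu_+Z\le K_EN(\h)\le K_Ek^2\mu_+(\rho^2+Z).$$
So $\|\omega\|_2^2\le Q(\rho^2+2Z)$. Since $Q\ge1$,
$$\|u\|_2^2\le2\|\omega\|_2^2+8\rho^2\le10Q\rho^2+8Q\|\zeta\|_2\|u\|_2+4Q\|\zeta\|_2^2.$$
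Solving this quadratic inequality, we obtain
$$\|u\|_2\le4\sqrt Q\,\rho+10Q\|\zeta\|_2\le1/(16\sqrt Q).$$

In one block, put $\pi_0=0$, $\pi_k=1$ and $\pi_j=w_j/d_j$ for $0<j<k$. The step multiplies $z_j$ $(j>0)$ by $1+\pi_jv_j$, and $w_j$ $(j<k)$ by $1-(1-\pi_j)v_j$. These factors are positive, and
$$\xi_j^{\rm new}-\xi_j=\log(1+\pi_jv_j)-\log(1-(1-\pi_j)v_j).$$
As $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$, we get $|\xi_j^{\rm new}-\xi_j-v_j|\le v_j^2$. Since $\xi_j+v_j=\tau+b_j$, it follows that $\delta(\z^{\rm new},\bb)\le\|u\|_2^2\le\rho/2$.
\end{proof}

For a $P_*(\kappa)$ LCP, $O((1+\kappa)\sqrt n)$ steps reduce the gap by a constant factor \cite{KMNY}. The corresponding statement holds for every sufficient-$W$ tuple.

\begin{theorem}\label{feas}
Let $\z^0$ be strictly feasible, and let $B$ be the largest modulus of an entry of $\boldsymbol\xi(\z^0)-\bb(d_*)$. For $0<\varepsilon\le d_*^2$, a feasible point with $w_{ir}z_{jr}\le\varepsilon$ for all $r$ and all $i<j$ is reached in
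$$O\Big(k^3K\sqrt n\,\big(e^{5B}+\log(d_*^2/\varepsilon)\big)\Big)$$
Newton steps. The implied constant is absolute.
\end{theorem}
\begin{proof}
We use Lemma \ref{newton} with adjacent pairs and with $f$, $\g$ and $\zeta$ all zero. Each iteration moves the target by at most $\rho/2$ and takes one Newton step. This preserves strict feasibility and the bound $\delta(\z,\bb)\le\rho/2$.

First move the target along the segment from $\boldsymbol\xi(\z^0)$ to $\bb(d_*)$, which has length at most $B\sqrt n$. Throughout this phase, Lemma \ref{path} applies with $s=d_*$ and with $B+1$ in place of $B$. So we may take $Q=16e^{4B+4}k^2K$, and at most $1+256QB\sqrt n$ steps are needed.

Then follow $\bb(s)$ from $s=d_*$ down to $s=\sqrt{\varepsilon/2}$. Since $e^{2\rho}\le2$, Lemma \ref{path} allows $\mu_+=2s^2$, $\mu_-=s^2/32$ and $Q=64k^2K$. The new $\rho$ exceeds the old one, so the bound on $\delta$ holds at the start. By (\ref{lip}), each step may lower $\log s$ by $\rho/(4k\sqrt n)$. At the end, $w_{ir}z_{jr}\le2s^2=\varepsilon$.
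\end{proof}

We finally remove the need for a strictly feasible point. The bound on the iterates below adapts a standard argument for infeasible interior-point methods; see, for example, \cite{PS}.

\begin{theorem}\label{infeas}
Let {\rm EHLCP}$(\C,\dd,q)$ be feasible, so that it has a solution $\z^*$ by Corollary \ref{exist}. Let $\Lambda$ bound the moduli of the entries of $\z^*$ and $\dd$, and put
$$\Gamma=\min\{\bar K,\ K\Lambda^2/d_*^2\}.$$
Let $\z^0$ have blocks $(-\Lambda,d_{1r}/2,\dots,d_{k-1,r}/2,\Lambda)$. For $0<\varepsilon\le\frac12$, after $O(k^5\Gamma^{5/2}n\log(1/\varepsilon))$ Newton steps from $\z^0$, we reach $\z\in\Omega$ with
$$\|q+\C\z\|_2\le\varepsilon\|q+\C\z^0\|_2,\qquad w_{ir}z_{jr}\le2\varepsilon\Lambda^2\quad\forall r,\ i<j.$$
\end{theorem}
\begin{proof}
Put $Q=64k^2\Gamma$, $\rho=1/(128Q)$ and $\gamma=1/(320Q^{5/2}n)$. We maintain an interior point $\z$ and a number $s\le\Lambda$ with
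\begin{equation}\label{inv}
\delta(\z,\bb(s))\le\rho/2,\qquad q+\C\z=\theta(q+\C\z^0),\qquad\theta=s^2/\Lambda^2.
\end{equation}
This holds initially with $s=\Lambda$, as $\boldsymbol\xi(\z^0)=\bb(\Lambda)$. Put $s'=se^{-\gamma}$ and $\theta'=\theta e^{-2\gamma}$, and step towards $\bb(s')$ with $f=(\theta'-\theta)(q+\C\z^0)$. We check the hypotheses of Lemma \ref{newton}.

By (\ref{lip}), $\delta(\z,\bb(s'))\le\rho$. By Lemma \ref{path}, we may take $\mu_+=2s^2$, with $\mu_-=s^2/32$ for all pairs or $\mu_-=s^2d_*^2/(32\Lambda^2)$ for adjacent pairs. So $Q$ is admissible for one of the two choices of $E$. Next, $f=\C\g$ for $\g=(\theta-\theta')(\z^*-\z^0)$, and $|g_{jr}|\le2\gamma s^2/\Lambda$. Since $p_{ir}\le\Lambda+w_{0r}+z_{kr}$, we may take
$$\zeta_r=2\gamma\big(1+(w_{0r}+z_{kr})/\Lambda\big).$$

It remains to bound $T=\sum_r(w_{0r}+z_{kr})$. Let $\z'=\theta\z^0+(1-\theta)\z^*$, with slacks $w_i'$. As $\z^*$ satisfies (\ref{comp}), every block has $w_i'z_j'\le\theta\Lambda^2=s^2$ for $i<j$. The vector $\h=\z-\z'$ lies in $\ker\C$, and in every block
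\begin{equation}\label{cross}
h_ih_j=(w_i'-w_i)(z_j-z_j')\ge w_i'z_j+w_iz_j'-3s^2\quad(i<j).
\end{equation}
In particular, $N(\h)\le3nk^2s^2$.

If $\Gamma=\bar K$, apply (\ref{cross}) to the pair $(0,k)$. Since $w_0',z_k'\ge\theta\Lambda$, we get
$$\theta\Lambda T\le3ns^2+3\bar Knk^2s^2.$$
Otherwise, apply it to the pairs $(0,1)$ and $(k-1,k)$. Since $z_1',w_{k-1}'\ge\theta d_*/2$, we get
$$\theta d_*T/2\le6ns^2+3Knk^2s^2.$$
In both cases, $T\le9\Gamma k^2n\Lambda$. Hence
$$\|\zeta\|_2\le2\gamma(n+T/\Lambda)\le\gamma Qn=1/(320Q^{3/2}).$$
Lemma \ref{newton} now gives (\ref{inv}) for $s'$. We stop when $\theta\le\varepsilon$, which takes $O(\gamma^{-1}\log(1/\varepsilon))$ steps. Lemma \ref{path}(i) bounds the products.
\end{proof}

\begin{rem}
The method uses $\Lambda$ but not $\z^*$. When $\bar K<\infty$, the number of steps is polynomial in $n$, $k$, $\bar K$ and $\log(1/\varepsilon)$, however small the entries of $\dd$ are. This covers every tuple with the column $W$-property, with no contraction condition. As for the LCP, the handicap itself may be exponential in the input length.
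\end{rem}

\section{Conclusion}
We have shown that the implication defining the cS-$W$ property comes from an inequality exactly when the rS-$W$ property also holds, and that the best constant is then $O(n^2\chi^2)$ for any number of matrices. For such tuples, every feasible EHLCP is solvable and can be solved to any accuracy at a linear rate. When only $K$ is bounded, our estimates contain the term $e^{5B}$ or the ratio $\Lambda/d_*$. We do not know whether their logarithms would suffice.

\end{document}
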